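# Inference on multiple correlation coefficients after marginal screening

Claude

*Autonomous unpublished manuscript*

## Summary

Covariates are often screened by their marginal correlations with a response, and the multiple correlation of those retained is then estimated from the same sample. When the number retained is proportional to the sample size $n$, the usual adjusted coefficient can be inconsistent. We give an explicit correction that needs no sample splitting, randomization or sparsity. We assume that polynomially many covariates follow a Gaussian linear model given the response, that the response has bounded kurtosis, and that the smallest eigenvalue of the joint correlation matrix is bounded away from zero. The number retained may be any fixed fraction of $n$ below one, and the $t$ statistic at the cut-off must be $n^{o(1)}$. For any $\epsilon>0$, the estimator can be tuned to have error $O_p(n^{-1/2+\epsilon})$ simultaneously over all such cut-offs. For a prespecified number of retained covariates, it gives an asymptotically valid confidence interval with length of that order. No estimator attains the rate $n^{-1/2}$ uniformly over the model.

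*Some key words:* Freedman's paradox; Multiple correlation; Post-selection inference; Screening; Stein's identity.

## 1. Introduction

The squared sample multiple correlation $R^2$ overstates its population value $\rho^2$, and the excess persists when the number of covariates is proportional to the sample size. Zheng et al. (2014) showed that a simple adjustment removes this bias under an independent component model, and obtained intervals of length $O(n^{-1/2})$. Li & Hong (2024) weakened their assumptions, and Hong et al. (2026) studied consistent estimation with more covariates than observations. These results concern a set of covariates fixed in advance.

In applications the set is often chosen from the data. Zheng et al. (2014) themselves kept the 120 of 7399 genes most correlated with the survival times of 240 patients, and computed their interval from the same patients. Their theory does not cover this step. Marginal screening is standard practice (Fan & Lv, 2008), and Freedman (1983) showed that it can produce an impressive $R^2$ from pure noise. Fan et al. (2012, 2018) studied the resulting spurious correlation in high dimensions.

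The usual remedies do not give inference on the multiple correlation of the set actually selected. Sample splitting (Fan et al., 2012; Rinaldo et al., 2019) and randomization (Tian, 2020) work with a different selected set. The exact conditional method of Lee & Taylor (2014) treats linear contrasts in a fixed design. Protecting against all submodels, as in Berk et al. (2013) and Kuchibhotla et al. (2020), leads to error bounds of order $\{m\log(p/m)/n\}^{1/2}$ when $m$ of $p$ covariates are kept. These bounds do not vanish when $m$ is proportional to $n$.

We construct an estimator for this regime with error $O_p(n^{-1/2+\epsilon})$, together with a confidence interval, and show that $n^{-1/2}$ is unattainable. The covariates are Gaussian given the response and $p$ is polynomial in $n$. The covariance matrix is unknown, with only its smallest eigenvalue bounded, and the cut-off must not be extreme. We know of no earlier consistent estimator under these conditions.

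The correction comes from applying the identity of Stein (1981) twice. Boundary terms in that identity for discontinuous selection rules were studied by Tibshirani (2015) and Mikkelsen & Hansen (2018), and fluctuations of Stein estimators for smooth rules by Bellec & Zhang (2021). For independent coordinates, our problem is related to the empirical Bayes problems of Zhang (2005) and Efron (2011). The new points are that the boundary terms reduce to partial covariances among the selected covariates, and that the resulting statistic tracks the realized target even under strong dependence.

## 2. A quick review of marginal screening

Let $(y_i,x_i)$ $(i=1,\ldots,n)$ be a random sample with $x_i\in\mathbb R^p$, and suppose that

$$x\mid y\sim N(\mu+ay,\Psi).\tag{1}$$

This includes the multivariate normal model, but the response may also be binary or skewed. For a set $A$ of covariates, let $\rho^2(A)$ be the squared population multiple correlation between $y$ and $x_A$.

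Put $\nu=n-2$, $S_y=\sum_i(y_i-\bar y)^2$ and $Z=S_y^{-1/2}\sum_i(y_i-\bar y)x_i$. Let $W$ be the residual sum of squares and products matrix from regressing $x$ on $y$. Given the responses, $Z$ and $W$ are independent, with

$$Z\sim N(\theta,\Psi),\qquad \theta=S_y^{1/2}a,\qquad W\sim W_p(\nu,\Psi).$$

Standard algebra gives

$$\frac{R^2(A)}{1-R^2(A)}=Z_A^{\mathrm T}W_A^{-1}Z_A,\qquad Q(A)=\theta_A^{\mathrm T}\Psi_A^{-1}\theta_A=\frac{S_y}{\operatorname{var}(y)}\,\frac{\rho^2(A)}{1-\rho^2(A)}.\tag{2}$$

The marginal $t$ statistics are $T_j=Z_j/s_j$, where $s_j^2=W_{jj}/\nu$. Ranking by $|T_j|$ is the same as ranking by absolute sample correlation. For $m<p$, let $\hat t_m$ be the $(m+1)$th largest $|T_j|$, and let

$$M_m=\{j:|T_j|>\hat t_m\}.$$

Our target is the random quantity $\rho^2(M_m)$. The adjusted coefficient used by Zheng et al. (2014) is the positive part of $R^{*2}=1-\{1-R^2(M_m)\}(n-1)/(n-m-1)$. The following is a random-design version of Freedman's calculation.

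**Theorem 1.** *Suppose that $a=0$, $\Psi=I$, $m/n\to q\in(0,1)$ and $m/p\to q_0\in(0,1)$. Let $\mu_2=E(\zeta^2\mid|\zeta|>t)$, where $\zeta\sim N(0,1)$ and $\operatorname{pr}(|\zeta|>t)=q_0$. Then $\rho^2(M_m)=0$, but in probability*

$$R^{*2}\to\frac{q(\mu_2-1)}{1+q(\mu_2-1)}>0.$$

Thus an interval shrinking around $R^{*2}$ can have coverage tending to zero. At the dimensions of the lymphoma example, the limit is about $0{\cdot}77$. This is well above the interval $(0{\cdot}15,0{\cdot}46)$ reported by Zheng et al. (2014), which suggests that a useful correction must take account of dependence among the covariates.

## 3. A correction for screening

We allow the distribution to vary with $n$, subject to the following conditions for a fixed $c\in(0,1)$.

*Condition* 1. Model (1) holds, $E\{y-E(y)\}^4\le\operatorname{var}(y)^2/c$, and $p\le n^{1/c}$.

*Condition* 2. The smallest eigenvalue of the correlation matrix of $(y,x)$ is at least $c$.

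Fix $\gamma\in(0,1/6)$ and put $h=n^{-\gamma}$. Let $K$ be a function on the real line, supported on $[0,1]$ and with a Lipschitz derivative, such that

$$\int K(u)\,\mathrm du=1,\qquad \int u^iK(u)\,\mathrm du=0\quad\{1\le i<1/(2\gamma)\}.$$

One may take $u^2(1-u)^2$ times a suitable polynomial. For $j\in M_m$, define

$$\kappa_j=\frac{\operatorname{sgn}(T_j)}hK\Big(\frac{|T_j|-\hat t_m}h\Big),\qquad \lambda_j=\frac1{h^2}K'\Big(\frac{|T_j|-\hat t_m}h\Big).$$

For $m$-vectors $z,\kappa,\lambda$ and a positive definite $m\times m$ matrix $H$, let

$$\Phi(z,\kappa,\lambda;H)=z^{\mathrm T}Hz-m-2\sum_j\frac{\kappa_j(Hz)_j}{H_{jj}}+\sum_j\frac{\lambda_j}{H_{jj}}+\sum_{j\ne k}\frac{\kappa_j\kappa_kH_{jk}}{H_{jj}H_{kk}-H_{jk}^2}.\tag{3}$$

Let $\hat C$ be the correlation matrix of $W_{M_m}$ and put $\hat H=(1-m/\nu)\hat C^{-1}$. Our estimator is

$$\hat Q_m=\Phi(T_{M_m},\kappa,\lambda;\hat H),\qquad \hat\rho_m^2=\frac{\max(\hat Q_m,0)}{n+\max(\hat Q_m,0)}.$$

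It uses only the response, the selected covariates and the cut-off, and requires one matrix inversion.

The first two terms of (3) are the usual adjustment for dimension. The other three measure the effect of covariates crossing the cut-off, singly and in pairs. Formally, $\kappa_j$ and $\lambda_j$ stand for the first two derivatives of the selection indicator.

For a confidence interval, put $\hat s_m^2=\sum_j(\lambda_j/\hat H_{jj})^2$ and

$$I_m=\Big\{r\in[0,1):\Big|\hat Q_m-\frac{nr}{1-r}\Big|\le z_{\alpha/2}\big(\hat s_m^2+nh^{-5/2}\big)^{1/2}\Big\},\tag{4}$$

where $z_{\alpha/2}$ is exceeded by a standard normal variable with probability $\alpha/2$.

**Theorem 2.** *Assume Conditions 1 and 2. Let $\tau_n=n^{o(1)}$ and $\epsilon>0$, and consider $1\le m\le\min\{(1-c)n,\,p-1\}$.*

(i) *With probability tending to one, simultaneously for all such $m$ with $\hat t_m\le\tau_n$,*

$$|\hat\rho_m^2-\rho^2(M_m)|\le n^{-1/2+2\gamma+\epsilon}.$$

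(ii) *If $m$ is nonrandom and $\operatorname{pr}(\hat t_m\le\tau_n)\to1$, then $I_m$ has length $O_p(n^{-1/2+3\gamma/2+\epsilon})$, and*

$$\liminf_{n\to\infty}\operatorname{pr}\{\rho^2(M_m)\in I_m\}\ge1-\alpha.$$

(iii) *If in addition $h^{5/2}\hat s_m^2/n\to\infty$ in probability, then the coverage tends to $1-\alpha$, and*

$$\hat s_m^{-1}\Big\{\hat Q_m-\frac{n\rho^2(M_m)}{1-\rho^2(M_m)}\Big\}\to N(0,1)$$

*in distribution.*

Since the theorem holds along every sequence of distributions satisfying its assumptions, its conclusions are uniform. Part (i) allows $m$ to be chosen after looking at the data. The condition in (iii) holds when the statistics are spread around the cut-off, as in Theorem 1, where $\hat s_m^2$ is of order $nh^{-3}$. The term $nh^{-5/2}$ in (4) protects against a gap at the cut-off.

Condition 2 places no upper bound on the eigenvalues, so strong common factors are allowed. Neither the regression coefficients nor the precision matrix need be sparse, and screening need not recover the relevant covariates.

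The restriction on the cut-off concerns an observed quantity. It holds with probability tending to one if at most $m$ population marginal correlations exceed $n^{-1/2+o(1)}$ in absolute value. This is automatic when $m\ge cn$ and the largest eigenvalue of the correlation matrix is $n^{o(1)}$, because the squared marginal correlations sum to at most that eigenvalue.

## 4. The cost of screening

For a fixed set of covariates, the rate is $n^{-1/2}$. Theorem 2 comes arbitrarily close to this exponent, and the next result shows that the rate itself is out of reach.

**Theorem 3.** *Let $q\in(0,1)$, $m=\lfloor qn\rfloor$ and $p=2m$. Consider the submodel of (1) in which $y=\pm1$ with equal probability, $\mu=0$, $\Psi=I$ and $\max_j|a_j|\le n^{-1/2}$. For every sequence of estimators $\tilde\rho^2$ and every constant $C$,*

$$\liminf_{n\to\infty}\ \sup_a\ \operatorname{pr}\{|\tilde\rho^2-\rho^2(M_m)|>Cn^{-1/2}\}\ge1/3.$$

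This submodel satisfies the assumptions of Theorem 2(ii) for small $c$. Screening therefore has a cost even when $\Psi$ is known.

We do not determine the exact subpolynomial factor in the optimal rate. Non-Gaussian covariates and cut-offs of polynomial size are not covered. The results are asymptotic, and we have not studied the choice of $h$ and $K$ in finite samples.

## Appendix

### Proof of Theorem 1

When $\Psi=I$, the directions of the residual vectors are independent of their lengths and of $Z$. Hence $\hat C$ is independent of $T$, and is distributed as the correlation matrix of an independent $W'\sim W_m(\nu,I)$. The diagonal entries of $W'/\nu$ tend to one uniformly, and its eigenvalues are bounded away from zero and infinity with probability tending to one. By (2), with $M=M_m$,

$$\frac{R^2}{1-R^2}=\{1+o_p(1)\}\,T_M^{\mathrm T}W'^{-1}T_M=\{1+o_p(1)\}\frac{\|T_M\|^2}{n-m}.$$

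The $T_j$ are independent $t_\nu$ variables, so $\|T_M\|^2/m\to\mu_2$ in probability. The result follows. $\square$

### Preliminaries for Theorem 2

By scale invariance, take $\Psi_{jj}=1$. Condition 2 gives $\Psi\succeq cI$ and $\rho^2(A)\le1-c$ for every $A$. We condition on the responses and assume $S_y\le2n\operatorname{var}(y)$, which holds with probability tending to one. Then $Q(A)\le Cn$ for every $A$. Constants $C$ may change from line to line.

Write $V\prec v$ if $\operatorname{pr}(|V|>n^\epsilon v)=O(n^{-D})$ for all $\epsilon,D>0$, uniformly in all indices and parameters. This relation is preserved under maxima over polynomially many indices. The variables in Lemmas A2 and A3 have polynomially bounded moments, so for them it is equivalent to $(E|V|^r)^{1/r}=O(n^\epsilon v)$ for all $r$ and $\epsilon$. Throughout, $L=\log n$ and $D$ is an arbitrarily large constant.

Let $G(A)$ be $\Psi_A^{-1}$ padded with zeros, and let $\omega_j(A)=1/G_{jj}(A)$ for $j\in A$. For $l\notin A$, let $w_l(A)=e_l-G(A)\Psi e_l$, where $e_l$ is the $l$th coordinate vector. For a current set $M$, abbreviate

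$$G=G(M),\quad \omega_j=\omega_j(M),\quad w_j=w_j(M\setminus j)=\omega_jGe_j,\quad \beta=G\theta.$$

We have $c\le\omega_j\le1$, $\|G\|\le1/c$ and $\|\beta\|^2\le Cn$. Every $2\times2$ principal submatrix of $\Psi_M^{-1}$ is at least $I/2$. The matrix $(G_{jk}^2)$ has bounded row sums, and hence bounded operator norm. Also,

$$G(M\setminus l)=G-w_lw_l^{\mathrm T}/\omega_l,\qquad |\omega_j(M\setminus l)-\omega_j|\le CG_{jl}^2.\tag{A1}$$

For distinct $j,k\in M$, put

$$f_{jk}=\frac{G_{jk}}{G_{jj}G_{kk}-G_{jk}^2}-\omega_j\omega_kG_{jk}=O(|G_{jk}|^3).$$

Give vectors the norm $\|v\|_\Psi=(v^{\mathrm T}\Psi v)^{1/2}$, and give tensors the induced Hilbert–Schmidt norm. Then $\|e_j\|_\Psi=1$ and $\|w_l(A)\|_\Psi\le1$. The Gram matrix of the $w_j$ is $(\omega_j\omega_kG_{jk})$, so for any tensors $V_j$,

$$\Big\|\sum_{j\in M}w_j\otimes V_j\Big\|_\Psi^2\le C\sum_{j\in M}\|V_j\|_\Psi^2.\tag{A2}$$

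If $\varphi$ is the density of a normal variable $V$ with standard deviation $s$, the Mills ratio bound gives, for $|z|\ge t$ and fixed $i\ge0$,

$$|\varphi^{(i)}(z)|\le Cs^{-i-1}L^{(i+1)/2}\{\operatorname{pr}(|V|>t)+n^{-D}\}.\tag{A3}$$

Put $\sigma=L^{-2}$ and $\Gamma=\Psi-\sigma^2I$. Represent

$$Z=U+\sigma\zeta,\qquad U=\theta+\xi,$$

where $\xi\sim N(0,\Gamma)$, $\zeta\sim N(0,I)$ and $W$ are independent. For a smooth vector field $v(U)$ and a smooth symmetric matrix field $F(U)$, the Gaussian divergences are

$$\begin{aligned}
\delta(v)&=\xi^{\mathrm T}v-\sum_je_j^{\mathrm T}\Gamma\,\partial_jv,\\
\delta^2(F)&=\xi^{\mathrm T}F\xi-\operatorname{tr}(\Gamma F)-2\sum_j\xi^{\mathrm T}(\partial_jF)\Gamma e_j+\sum_{j,k}e_j^{\mathrm T}\Gamma(\partial_j\partial_kF)\Gamma e_k.
\end{aligned}$$

Write $\nabla F=\sum_j\partial_jF\otimes e_j$. Meyer's inequality (Nourdin & Peccati, 2012, Theorem 2.5.5), together with $\Gamma\preceq\Psi$, gives

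$$E|\delta^i(F)|^r\le C_r\sum_{k=0}^iE\|\nabla^kF\|_\Psi^r\qquad(i=1,2;\ r\ge2)\tag{A4}$$

for fields of order $i$, with $C_r$ independent of the dimension.

### Fixed thresholds

Fix any thresholds $t_j\ge0$, and let $M=\{j:|Z_j|>t_j\}$ and $\chi_j=1(j\in M)$. Let $\bar E$ denote expectation given $U$. Given $U$, the $\chi_j$ are independent with means $\pi_j=\pi_j(U_j)$. Put

$$N=\sum_j\pi_j,\qquad u_j=\pi_j'/\pi_j,\qquad v_j=\pi_j''/\pi_j.$$

Gaussian integration by parts gives $u_j=\bar E(\zeta_j\mid\chi_j=1)/\sigma$ and $v_j=\bar E(\zeta_j^2-1\mid\chi_j=1)/\sigma^2$. Therefore

$$B=1+\max_j(|\xi_j|+\chi_j|u_j|+\chi_j|v_j|)\prec1.$$

For a function $F$ of the selected set, let $D_jF=F(M\cup j)-F(M\setminus j)$. If $F$ does not otherwise depend on $U$, then $\bar EF$ is multilinear in the $\pi_j$, and for $j\ne k$,

$$\partial_j\bar EF=\bar E(\chi_ju_jD_jF),\quad \partial_j^2\bar EF=\bar E(\chi_jv_jD_jF),\quad \partial_j\partial_k\bar EF=\bar E(\chi_j\chi_ku_ju_kD_jD_kF).\tag{A5}$$

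The first lemma is a moment inequality that involves only deletions from $M$.

**Lemma A1.** *For a real function $F$ of $(M,U)$ and an integer $r\ge1$,*

$$\bar E|F-\bar EF|^{2r}\le C_r\bar E\Big\{\sum_{k\in M}(1-\pi_k)^{1/r}(D_kF)^2\Big\}^r.$$

*Proof.* Reveal the indicators in order, and let $E_{k-1}$ denote expectation given $U$ and the first $k-1$ of them. The martingale differences are $(\chi_k-\pi_k)E_{k-1}D_kF$. Their conditional variances are at most $E_{k-1}\{\chi_k(1-\pi_k)(D_kF)^2\}$, and their $2r$th moments are at most $\bar E\{\chi_k(1-\pi_k)|D_kF|^{2r}\}$.

Apply Rosenthal's martingale inequality, followed by $\bar E(\sum_kE_{k-1}V_k)^r\le C_r\bar E(\sum_kV_k)^r$, which holds for arbitrary nonnegative $V_k$ (Burkholder, 1973, Theorem 21.1 and Lemma 16.1). $\square$

Define the noise corrected for selection by

$$b(A)=\xi-\sum_{j\in A}u_j\{\omega_j(A)-\sigma^2\}e_j,\qquad b=b(M),\qquad X=Gb.$$

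By (A1), for $j,l\in M$,

$$|\{b-b(M\setminus l)\}_j|\le CBG_{jl}^2.\tag{A6}$$

The next lemma takes the place of a sparsity assumption on $G$.

**Lemma A2.** *We have $\max_l|X_l|\prec1$.*

*Proof.* For $l\notin A$, put $Y_l(A)=w_l(A)^{\mathrm T}b(A)$, and write $Y_l=Y_l(M\setminus l)$. By (A6), $\omega_lX_l=Y_l+O(B)$ for $l\in M$. Given $U$, the variable $Y_l$ is independent of $\chi_l$.

Let $A=M\setminus l$. For $k\in A$, (A1) gives

$$w_l(A)-w_l(A\setminus k)=\{w_l(A)\}_k\,w_k(A\setminus k).\tag{A7}$$

Since $e_k^{\mathrm T}\Gamma w_k(A\setminus k)=\omega_k(A)-\sigma^2$, (A5) shows that $\bar EY_l=\delta\{\bar Ew_l(M\setminus l)\}$. This field has norm at most one. By (A2) and (A7), its gradient has norm at most $C\bar EB$. Hence $\bar EY_l\prec1$ by (A4).

Next, (A7) gives

$$D_kY_l=\{w_l(A)\}_k\,Y_k(M\setminus\{k,l\})+w_l(A)^{\mathrm T}\{b(A)-b(A\setminus k)\}.$$

By (A6), applied to $A$, the squares of the last terms sum to at most $CB^2$. When $l\in M$, we have $\{w_l(A)\}_k=\omega_lG_{lk}$.

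Put $Y_{kl}=Y_k(M\setminus\{k,l\})-\xi_k$ and $S=E\sum_{l\in M}X_l^{2r}<\infty$. Lemma A1, followed by Jensen's inequality with weights $G_{lk}^2$, gives

$$S\le Cn^\epsilon p+C_rE\sum_{k\ne l}\chi_k(1-\pi_k)\chi_lG_{lk}^2Y_{kl}^{2r}.\tag{A8}$$

In this sum $G_{lk}$ may be computed for the set $M\cup\{k,l\}$. The factor $\chi_lG_{lk}^2Y_{kl}^{2r}$ then depends only on $(U_j,\zeta_j)_{j\ne k}$.

Now $\pi_k(1-\pi_k)$ is the conditional probability that $k$ is selected but ceases to be selected when $\zeta_k$ is resampled. Apart from probability $n^{-D}$, this requires $t_k<|Z_k|\le t_k+C\sigma L^{1/2}$. Given $U_{-k}=(U_j)_{j\ne k}$, the variable $Z_k$ is normal with variance at least $c$. Thus (A3) gives

$$E\{\chi_k(1-\pi_k)\mid U_{-k}\}\le C\sigma L\,E(\chi_k\mid U_{-k})+Cn^{-D}.$$

We may therefore replace $1-\pi_k$ in (A8) by $C\sigma L$.

Finally, let $k,l\in M$ and $w=w_k(M\setminus\{k,l\})$. Then $w=G\Psi w$, and $\Psi w$ vanishes on $M\setminus\{k,l\}$ and has entries bounded by one. With (A6), this gives $|Y_{kl}|\le|X_k|+|X_l|+CB$. Since $(G_{lk}^2)$ has bounded row and column sums,

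$$S\le Cn^\epsilon p+C_r\sigma L\,S.$$

As $\sigma L\to0$, we obtain $S\le Cn^\epsilon p$. The lemma follows because $r$ is arbitrary and $p$ is polynomial in $n$. $\square$

Define

$$\mathcal E(M)=2\theta^{\mathrm T}Gb+b^{\mathrm T}Gb+\sum_{j\in M}\Big\{\frac{(v_j-u_j^2)(\omega_j-\sigma^2)^2+\sigma^2}{\omega_j}-1\Big\}+\sum_{j\ne k\in M}u_ju_kf_{jk}.$$

**Lemma A3.** *We have $1(N\le2n)\,\mathcal E(M)\prec n^{1/2}$.*

*Proof.* We treat the conditional mean first. For distinct $j,k\in M$, put $\tilde w_j=\omega_j^{-1/2}w_j$ and $\varrho=(\omega_j\omega_k)^{1/2}G_{jk}$. Then $1-\varrho^2$ is bounded away from zero, and two applications of (A1) give

$$D_jD_kG=\frac{\varrho(\tilde w_j\tilde w_k^{\mathrm T}+\tilde w_k\tilde w_j^{\mathrm T})-\varrho^2(\tilde w_j\tilde w_j^{\mathrm T}+\tilde w_k\tilde w_k^{\mathrm T})}{1-\varrho^2}.\tag{A9}$$

From (A1) and (A9),

$$(D_jG)\Gamma e_j=(\omega_j-\sigma^2)Ge_j,\qquad e_j^{\mathrm T}\Gamma(D_jD_kG)\Gamma e_k=(\omega_j-\sigma^2)(\omega_k-\sigma^2)G_{jk}+f_{jk}.$$

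Let $\bar G=\bar EG$. Substituting these identities and (A5) into the definitions of the divergences gives

$$\bar E\,\mathcal E(M)=2\delta(\bar G\theta)+\delta^2(\bar G).$$

We have $\|G\theta\|_\Psi^2=Q(M)\le Cn$ and $\nabla(\bar G\theta)=\bar E\sum_{j\in M}u_j\beta_jw_j\otimes e_j$. Thus (A2) and (A4) give $\delta(\bar G\theta)\prec n^{1/2}$.

For the second divergence, $\|G\|_\Psi^2=|M|$. We bound the tensors inside the expectations (A5). By (A2), those involving a single index $j$ have norm at most $CB|M|^{1/2}$. For the mixed products in (A9), two applications of (A2) give the bound $CB^2(\sum_{j,k}G_{jk}^2)^{1/2}$. For the remaining products, one application and the triangle inequality give $CB^2\{\sum_j(\sum_kG_{jk}^2)^2\}^{1/2}$. Both bounds are at most $CB^2|M|^{1/2}$.

Multiply $\bar G$ by $\phi(N/n)$, where $\phi$ is smooth, equals one on $[0,3]$ and vanishes beyond $4$. On $\{N\le4n\}$ we have $|M|\prec n$, and the first two derivatives of $N$ have norms at most $\bar E(B|M|)\prec n$. Applying (A4) to the product gives $1(N\le2n)\delta^2(\bar G)\prec n^{1/2}$.

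It remains to bound the fluctuation about the conditional mean. Fix $l\in M$, and put $G^-=G(M\setminus l)$ and $\Delta=b-b(M\setminus l)$. Then

$$\begin{aligned}
D_l(\theta^{\mathrm T}Gb)&=\omega_l\beta_lX_l+(G^-\theta)^{\mathrm T}\Delta,\\
D_l(b^{\mathrm T}Gb)&=\omega_lX_l^2+2(G^-b)^{\mathrm T}\Delta-\Delta^{\mathrm T}G^-\Delta.
\end{aligned}$$

By (A1), $|(G^-\theta)_j|\le|\beta_j|+C|\beta_l|$ and $|(G^-b)_j|\le|X_j|+C|X_l|$. By (A6) and Lemma A2, the squares of the first differences therefore have sum $\prec n$, and each of the second differences is $\prec1$.

The single sum in $\mathcal E$ changes by at most $CB^2$, by (A1). In the double sum, the terms containing $l$ contribute at most $CB^2$. For $j,k\ne l$, the mean value theorem bounds the change in $f_{jk}$ by

$$C(|G_{jk}|+|G_{jl}G_{kl}|)^2(G_{jl}^2+G_{kl}^2),$$

whose sum over $j,k$ is bounded.

Hence $1(N\le2n)\sum_{l\in M}(D_l\mathcal E)^2\prec n$, and Lemma A1 completes the proof. $\square$

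### Estimation of the covariance matrix

For a cut-off $t$, take $t_j=ts_j$. Lemmas A2 and A3 apply conditionally on $W$. The function (3) is unchanged if we replace $T_j,\kappa_j,\lambda_j,\hat H$ by $Z_j,\kappa_j/s_j,\lambda_j/s_j^2$ and $H=(\nu-|M|)W_M^{-1}$. From now on we use this scale, so

$$\kappa_j=\frac{\operatorname{sgn}(Z_j)}{hs_j}K\Big(\frac{|Z_j|-ts_j}{hs_j}\Big),\qquad \lambda_j=\frac{\partial\kappa_j}{\partial Z_j}.$$

Apart from probability $O(n^{-D})$, we have $\max_j|s_j-1|\le Ln^{-1/2}$, and we work on this event. Inside $\Phi$, all vectors and matrices are restricted to $M$.

**Lemma A4.** *Fix $t\in[0,\tau_n+1]$. On the event $\{N\le2n,\ |M|\le(1-c)n\}$,*

$$\Phi(Z,\kappa,\lambda;H)-\Phi(Z,\kappa,\lambda;G)\prec n^{1/2}/h,$$

*and, apart from probability $O(n^{-D})$,*

$$C^{-1}G\preceq H\preceq CG,\qquad \max_{j\in M}|H_{jj}/G_{jj}-1|\le n^{-1/3}.\tag{A10}$$

*Proof.* Fix $\epsilon\in(0,1/4)$.

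*Step* 1. Suppose first that $M$ and vectors $z,\kappa,\lambda$ are nonrandom, with

$$m=|M|\le(1-c)n,\qquad z^{\mathrm T}Gz\le n^{1+\epsilon},\qquad \|\kappa\|^2+\|\lambda\|_1\le n^{1+\epsilon}/h.\tag{A11}$$

Then $G^{-1/2}HG^{-1/2}=(\nu-m)(\Xi^{\mathrm T}\Xi)^{-1}$ for a standard Gaussian $\nu\times m$ matrix $\Xi$. Apart from exponentially small probability, all singular values of $\Xi$ are of order $n^{1/2}$ (Davidson & Szarek, 2001). On that event this matrix is $Cn^{-1/2}$-Lipschitz in $\Xi$, in the Frobenius norm.

On the convex set $C^{-1}G\preceq H\preceq CG$, the denominators in (3) are bounded below. Differentiation shows that $\Phi$ is Lipschitz there as a function of $G^{-1/2}HG^{-1/2}$, with constant $C(z^{\mathrm T}Gz+\|\kappa\|^2+\|\lambda\|_1)$.

By the standard Wishart distributions of regression coefficients and Schur complements, the four random terms of (3) have expectations equal to their values at $G$ multiplied by, respectively,

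$$\frac{\nu-m}{\nu-m-1},\qquad 1,\qquad \frac{\nu-m+1}{\nu-m},\qquad \frac{\nu-m+2}{\nu-m}.$$

The bias is therefore $O(n^\epsilon/h)$. Apply Gaussian concentration to a Lipschitz extension. The exceptional event changes the mean negligibly, because second moments are polynomially bounded. Together with chi-squared tail bounds, this shows that (A10) and

$$|\Phi(z,\kappa,\lambda;H)-\Phi(z,\kappa,\lambda;G)|\le n^{1/2+2\epsilon}/h\tag{A12}$$

hold apart from probability $C\exp(-n^\epsilon)$.

*Step* 2. Selection depends on $W$ through the $s_j$. We show that it carries too little information to upset Step 1, in the spirit of Russo & Zou (2020). Define

$$Z_j^*=Z_j-\operatorname{sgn}(Z_j)\,t(s_j-1)\quad(j\in M),\qquad Z_j^*=Z_j/s_j\quad(j\notin M).$$

Then $M=\{j:|Z_j^*|>t\}$. Given $(U,W)$, let $\varphi_j^*$ be the density of $Z_j^*$, and let $\varphi_j$ be the $N(U_j,\sigma^2)$ density. With $\eta=(1+t)Ln^{-1/2}/\sigma$,

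$$|\log\{\varphi_j^*(z)/\varphi_j(z)\}|\le C\eta(1+|z-U_j|/\sigma).$$

The integral of $(\varphi_j^*-\varphi_j)^2/\varphi_j$ is thus $O(\eta^2)$ over the line, and $O\{\eta^2(L\pi_j+n^{-D})\}$ over $|z|>t$.

Merge $[-t,t]$ into a single atom. If $\varphi_j$ gives this atom mass at least $1/2$, the Cauchy–Schwarz inequality bounds its contribution to the chi-squared divergence by the integral over $|z|>t$. Otherwise its contribution is $O(\eta^2)$ and $\pi_j\ge1/4$. In either case the divergence after merging is $O\{\eta^2(L\pi_j+n^{-D})\}$.

Consequently, on $\{N\le2n\}$, the conditional law of $(M,Z_M^*)$ has a likelihood ratio with second moment at most

$$\exp\{C\eta^2L(N+1)\}\le\exp(n^{o(1)})$$

relative to a law that does not depend on $W$.

Let $\kappa^*,\lambda^*$ be computed from $Z^*$ with threshold $t$ and bandwidth $h$. Under the reference law, Step 1 applies to $(M,Z_M^*,\kappa^*,\lambda^*)$. By the Cauchy–Schwarz inequality, the actual probability that $N\le 2n$ and these objects satisfy (A11), while (A10) or (A12) fails, is at most $C\exp(n^{o(1)}-n^\epsilon/2)$.

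*Step* 3. On the event in the lemma, (A3) and a binomial tail bound show that the number of $j$ with $t_j<|Z_j|\le t_j+2h$ is $\prec nh$. Also $Z^{\mathrm T}GZ\prec n$, because $\max_j|Z_j-\theta_j|\prec1$. Since $K'$ is Lipschitz,

$$\|Z_M-Z_M^*\|\prec1,\qquad \|\kappa-\kappa^*\|\prec h^{-1/2},\qquad \|\lambda-\lambda^*\|_1\prec n^{1/2}/h.$$

Thus the starred vectors satisfy (A11) apart from probability $O(n^{-D})$. Under (A10), removing the stars changes $\Phi$, at either $G$ or $H$, by an amount $\prec n^{1/2}/h$. $\square$

### Proof of Theorem 2

*Step* 1. We first pass to the random cut-offs. Given $(U,W)$, the $|T_j|$ are independent with densities bounded by $C/\sigma$. For a sufficiently large constant $D'$, all gaps between them therefore exceed $n^{-D'}$, apart from probability $O(n^{-D})$. Each $M_m$ with $\hat t_m\le\tau_n$ is then the selected set at a point of a fixed grid of spacing $n^{-D'}$.

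A binomial tail bound shows that $N\le2n$ at every grid point with $|M|\le n$, again apart from probability $O(n^{-D})$. The conditional tail probability of $|Z_j|$, evaluated at its observed value, is uniformly distributed. We may therefore also assume that $\pi_j\ge n^{-D}/p$ whenever $j$ is selected.

On these events, the quantities $u_j,v_j,\kappa_j,\lambda_j$ for selected $j$ are Lipschitz in $t$, with polynomial constants that do not depend on $D'$. Taking $D'$ large and using a union bound over the grid, we obtain $B\prec1$ and the conclusions of Lemmas A2–A4 simultaneously at all the cut-offs $\hat t_m$ in the theorem.

*Step* 2. Fix $m$, write $M=M_m$, and let $E_*$ denote expectation given $(U,W,M,\hat t_m)$. Under this conditioning, the $Z_j$ $(j\in M)$ are independent $N(U_j,\sigma^2)$ variables truncated to $|Z_j|>\hat t_ms_j$. Put

$$z_j=Z_j-U_j-\sigma^2u_j,\qquad d_j=\kappa_j-u_j,\qquad g_j=z_j-\omega_jd_j.$$

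Then $E_*z_j=0$ and $E_*z_j^2=\sigma^2+\sigma^4(v_j-u_j^2)$, and every fixed moment of $z_j$ is $\prec1$.

We have

$$\pi_j'=\varphi_j(t_j)-\varphi_j(-t_j),\qquad \pi_j''=-\varphi_j'(t_j)+\varphi_j'(-t_j),$$

while integration by parts gives

$$\int\lambda_j\varphi_j=-\int\kappa_j\varphi_j'=\sigma^{-2}\int(z-U_j)\kappa_j\varphi_j.$$

Expand $\varphi_j$ and $\varphi_j'$ about $\pm t_j$. The vanishing moments of $K$ and (A3) give

$$|E_*d_j|+|E_*\lambda_j-v_j|+|E_*(z_jd_j)-\sigma^2(v_j-u_j^2)|\prec n^{-1/2},\qquad E_*d_j^2\prec h^{-1}.\tag{A13}$$

Completing the square in (3) yields

$$\Phi(Z,\kappa,\lambda;G)=(\theta+b+g)^{\mathrm T}G(\theta+b+g)-m+\sum_j\omega_j(\lambda_j-\kappa_j^2)+\sum_{j\ne k}\kappa_j\kappa_kf_{jk}.$$

Expanding this expression gives the exact identity

$$\Phi(Z,\kappa,\lambda;G)-Q(M)=\sum_j\omega_j(\lambda_j-v_j)+\mathcal E(M)+\mathcal R,\tag{A14}$$

where

$$\begin{aligned}
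\mathcal R={}&2g^{\mathrm T}(\beta+X)+\sum_{j\ne k}\{g_jg_kG_{jk}+(d_jd_k+2d_ju_k)f_{jk}\}\\
&+\sum_j\big[(z_j^2-E_*z_j^2)/\omega_j-2\{z_jd_j-\sigma^2(v_j-u_j^2)\}-2\omega_ju_jd_j\big].
\end{aligned}$$

The remainder $\mathcal R$ consists of linear and off-diagonal quadratic forms in conditionally independent variables. By Lemma A2, their coefficient vectors and matrices have Euclidean or Frobenius norm $\prec n^{1/2}$, and the matrices have bounded operator norm. Hence (A13) gives

$$(E_*\mathcal R^2)^{1/2}\prec n^{1/2}/h.\tag{A15}$$

Moreover, $|d_j|\prec h^{-1}$ and $|\lambda_j|\le Ch^{-2}$. The moment inequalities of Whittle (1960) for linear and quadratic forms therefore show that both $\mathcal R$ and the first sum in (A14) are $\prec n^{1/2}h^{-2}$.

*Step* 3. By (A14) and Lemmas A3 and A4, $\hat Q_m-Q(M_m)\prec n^{1/2}h^{-2}$, uniformly over the values of $m$ in part (i). Condition 1 and (2) give

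$$\max_A\Big|Q(A)-\frac{n\rho^2(A)}{1-\rho^2(A)}\Big|=O_p(n^{1/2}).$$

This proves (i).

For (ii), put

$$F_n=nh^{-5/2},\qquad V=\sum_j\omega_j(\lambda_j-E_*\lambda_j),\qquad s^2=E_*V^2.$$

Since $n^{1/2+\epsilon}/h=o(F_n^{1/2})$ for small $\epsilon$, (A13)–(A15) and Lemmas A3 and A4 give

$$\hat Q_m-\frac{n\rho^2(M_m)}{1-\rho^2(M_m)}=V+o_p(F_n^{1/2}).\tag{A16}$$

The sum $\sum_j\omega_j^2\lambda_j^2$ has conditional mean $s^2+O_p(n^{1+\epsilon})$, and its conditional variance is at most $Ch^{-4}$ times that mean. As $h^{-4}=o(F_n)$, it follows from (A10) that

$$(\hat s_m^2+F_n)/(s^2+F_n)\to1$$

in probability.

Fix $\delta_0>0$. On $\{s^2\ge\delta_0F_n\}$, the Berry–Esseen theorem shows that the conditional distribution function of $V/s$ is within $Ch^{-2}/s=o(1)$ of the standard normal distribution function. On the complement, Chebyshev's inequality bounds the conditional probability of $|V|>z_{\alpha/2}F_n^{1/2}/2$ by $4\delta_0/z_{\alpha/2}^2$. Taking $\delta_0$ small and using (A16) proves the coverage statement.

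Since the number of nonzero $\lambda_j$ is $\prec nh$, we have $\hat s_m^2\prec nh^{-3}$, which gives the length bound. Under the assumption in (iii), $s^2/F_n\to\infty$ and $\hat s_m/s\to1$ in probability, so the same normal approximation proves (iii). $\square$

### Proof of Theorem 3

The argument uses the link between nondifferentiability of a functional and the absence of root-$n$ estimators; compare van der Vaart (1991).

Put $a_j=n^{-1/2}\vartheta_j$. Draw the $\vartheta_j$ independently from the density $\{1+n^{-1/2}u(\vartheta)\}/2$ on $[-1,1]$, where $u$ is fixed, bounded and has integral zero. Below, $E_0$ refers to a uniform $\vartheta$ and an independent $\zeta\sim N(0,1)$. Define

$$\psi_t(\vartheta)=\operatorname{pr}(|\vartheta+\zeta|>t\mid\vartheta),\qquad J_i(t)=E_0\{\vartheta^i\psi_t(\vartheta)\}.$$

Given the responses, the pairs $(\vartheta_j,T_j)$ are independent. The conditional distribution function of $T_j$ differs uniformly from that of $\vartheta_j+\zeta$ by $O_p(n^{-1})$. The usual empirical process bound gives, uniformly in $t$ and for $i=0,2$,

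$$p^{-1}\sum_j\vartheta_j^i1(|T_j|>t)=J_i(t)+n^{-1/2}\{E_0(\vartheta^i\psi_tu)+O_p(1)\}.$$

The limiting tail bounds for the $O_p(1)$ term do not depend on $u$.

Let $J_0(t_0)=1/2$ and $c_0=J_2'(t_0)/J_0'(t_0)$. Solving the equation with $i=0$ for $\hat t_m$, and substituting into that with $i=2$, gives

$$\frac{\rho^2(M_m)}{1-\rho^2(M_m)}=\frac pn\big[J_2(t_0)+n^{-1/2}\{\Lambda(u)+O_p(1)\}\big],\qquad \Lambda(u)=E_0\{(\vartheta^2-c_0)\psi_{t_0}u\}.\tag{A17}$$

The statistic $n^{-1/2}\sum_iy_ix_i$ is sufficient, and its coordinates are distributed as $\vartheta_j+\zeta_j$. The chi-squared divergence of the marginal law of the data under $u$ from that under $u=0$ is therefore at most $\exp\{2\mathcal I(u)\}-1$, where

$$\mathcal I(u)=E_0\big([E_0\{u(\vartheta)\mid\vartheta+\zeta\}]^2\big).$$

We claim that $\Lambda(u)^2/\mathcal I(u)$ is unbounded. Otherwise, the Riesz representation theorem gives a function $f$ with $E_0f(\vartheta+\zeta)^2<\infty$ such that, after absorbing a constant into $f$,

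$$(\vartheta^2-c_0)\psi_{t_0}(\vartheta)=E\{f(\vartheta+\zeta)\mid\vartheta\}\qquad(|\vartheta|<1).$$

The density of $\vartheta+\zeta$ is at least $e^{-1/2}$ times the standard normal density. Hence $f$ has square summable coefficients $f_k$ in the orthonormal Hermite basis.

Let $\psi_k$ be the Hermite coefficients of $1(|z|>t_0)$. Comparing power series gives

$$f_k=\{k(k-1)\}^{1/2}\psi_{k-2}-c_0\psi_k,$$

so that $\sum_kk^2\psi_k^2<\infty$. This would put a function with a jump in a Gaussian Sobolev space of order two, which is impossible. The claim follows.

We can therefore choose $u$ with $\mathcal I(u)$ arbitrarily small and $\Lambda(u)$ arbitrarily large. The two marginal laws are then arbitrarily close in total variation. By (A17), with arbitrarily high probability, their targets lie in two nonrandom intervals separated by more than $2Cn^{-1/2}$. Any estimator must consequently err by more than $Cn^{-1/2}$ with probability at least $1/3$ under one of the two priors, for all large $n$. $\square$
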